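# Enumerating the cells of an arrangement by reverse search without ray shooting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ferrez, Fukuda and Liebling proved that reverse search lists the cells of a rational central arrangement of $n$ hyperplanes in $\mathbb{R}^d$ with $O(n)$ linear programs per cell on average, in space $O(nd)$ apart from the LP solver. Their proof replaces the minimum index rule of Avis and Fukuda by ray shooting from canonical interior points, with symbolic perturbation to break ties. We show that the minimum index rule already attains the bound, provided that its minimality test scans the indices downward. The scans made for any one cell then cover disjoint intervals, and this is the whole analysis. The algorithm needs at most $2n$ feasibility tests per cell on average, and it uses only their yes/no answers.

## 1 Introduction

Let $V$ be a rational $d\times n$ matrix. The fixed rank convex quadratic problem in binary variables,

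$$\max\ \|Vx\|^2 \quad\text{subject to}\quad x\in\{0,1\}^n, \tag{1.1}$$

was shown to be polynomially solvable for fixed $d$ by Allemand, Fukuda, Liebling and Steiner [1]. It suffices to inspect the extreme points of a zonotope or, dually, the set $C$ of cells of a hyperplane arrangement. The incremental construction of Edelsbrunner, O'Rourke and Seidel [6] finds all cells, but it keeps the entire arrangement in memory.

The reverse search of Avis and Fukuda [2] avoids this storage by walking along a spanning tree of the graph of adjacent cells. The parent of a cell is chosen by a minimum index rule, and the time bound is $O(nd\,LP(n,d)\,|C|)$, where $LP(n,d)$ is the cost of one linear program. Sleumer [9] gave a faster reverse search, linear in $n|C|$ for fixed $d$. The main theorem of Ferrez, Fukuda and Liebling [7, Theorem 4.1] is the bound $O(n\,LP(n,d)\,|C|)$ with space $O(nd)$. This time bound is also credited to Sleumer, see [4, Section 4.2].

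The proof in [7] changes the tree so that a parent can be computed with a single LP. This takes an auxiliary LP that assigns a reproducible interior point to every cell, a ray shot from that point to the root, and a symbolic perturbation for rays that hit several hyperplanes at once. The general running time theorem of [2] then gives the bound.

Our purpose is to prove the same theorem without these ingredients. The search does not need to compute the parent of a neighboring cell. It only needs to know whether the index just flipped is the smallest admissible one. If we look for a smaller admissible index by moving *downward* from the flipped one, then all such checks for one cell cost at most $n$ tests together.

The tree we use is that of [2], and the fact that it spans (Lemma 3.2) is classical, see e.g. [5]. Amortized counting is also a familiar tool in enumeration [10]. Our contribution is the downward scan and its analysis (Lemma 3.3), which we have not found in the literature.

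The same time bound can be reached outside reverse search. The incremental enumeration of Rada and Černý [8] extends partial sign vectors one hyperplane at a time, and its analysis is about as short as ours. However, it searches a tree of cells of subarrangements and does not give the reverse search through adjacent cells that [7] provides. Our claim of a simpler proof concerns this full statement.

Section 2 fixes notation and recalls the link with (1.1). Section 3 contains the complete proof and quotes no outside result.

## 2 Arrangements and the fixed rank convex case

Let $v^1,\dots,v^n$ be the columns of $V$, and let $h_j=\{y\in\mathbb{R}^d:(v^j,y)=0\}$. The hyperplanes $h_j$ with $v^j\ne0$ cut $\mathbb{R}^d$ into open convex cones, called *cells*. We identify a cell with its sign vector $c$, where $c_j$ is the sign of $(v^j,y)$ on the cell. The set of cells is $C=C(V)$.

We write $LP(n,d)$ for the time needed to solve a linear program with at most $n$ inequalities in $d$ variables. This includes reading the input, so $LP(n,d)\ge nd$. Space is measured in stored numbers. As is implicit in [7], the workspace of the LP solver is either left out of the count or taken to be $O(nd)$.

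For a cell $c$, define $x(c)\in\{0,1\}^n$ by setting $x(c)_j=1$ exactly when $c_j=+$. The following is the reduction of [1]. It is needed only for the application to (1.1).

**Proposition 2.1** *Some $x(c)$ with $c\in C$ is optimal for (1.1).*

**Proof.** Let $x^*$ be optimal, put $z=Vx^*$, and take a cell $c$ whose closure contains $z$. Then $(v^j,z)\ge0$ if $c_j=+$, and $(v^j,z)\le 0$ otherwise. Hence $x(c)$ maximizes $(z,Vx)$ over $\{0,1\}^n$, and in particular $(z,Vx(c))\ge\|z\|^2$. It follows that $\|Vx(c)\|^2\ge 2(z,Vx(c))-\|z\|^2\ge\|z\|^2$. ∎

## 3 Cell enumeration by the minimum index rule

We prove Theorem 4.1 of [7] in the following form, with the cost conventions of Section 2.

**Theorem 3.1** *For every rational $d\times n$ matrix $V$, a reverse search through adjacent cells computes $C=C(V)$ in time $O(n\,LP(n,d)\,|C|)$ and space $O(nd)$. It solves at most $2n|C|$ linear programs, and uses only the information whether each is feasible.*

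We begin by normalizing the input.

**Assumption (Regularity)** The columns of $V$ are nonzero and pairwise nonparallel, and the first nonzero entry of each is positive.

To achieve this, delete the zero columns, keep one column from each parallel class, and negate columns where necessary. This takes $O(n^2d)$ operations, which is $O(n\,LP(n,d))$, and leaves the cells unchanged. For each original nonzero column we record its representative and their relative sign. An original sign vector can then be restored in time $O(n)$.

Now $c^*=(+,\dots,+)$ is a cell, since it contains $(1,\varepsilon,\dots,\varepsilon^{d-1})$ for small $\varepsilon>0$. By scaling, a vector $s\in\{+,-\}^n$ is a cell if and only if the system

$$s_j\,(v^j,y)\ \ge\ 1\qquad (j=1,\dots,n)$$

is feasible. We call one such decision a *test*.

Let $c\oplus j$ denote $c$ with its $j$th sign reversed. If $c$ and $c\oplus j$ are both cells, then they share a facet, because a segment joining them crosses $h_j$ and no other hyperplane. One test therefore serves as the adjacency oracle.

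Call $j$ a *descent* of the cell $c$ if $c_j=-$ and $c\oplus j\in C$.

**Lemma 3.2** *Every cell $c\neq c^*$ has a descent.*

**Proof.** Fix a point $q\in c^*$. For $i\ne j$, the subspace $\mathbb{R}q+(h_i\cap h_j)$ has dimension at most $d-1$. Choose $p$ in the open set $c$ outside these finitely many subspaces. Then no point of the segment from $p$ to $q$ lies on two hyperplanes. The segment crosses exactly those $h_j$ with $c_j=-$, and there is at least one. If $h_j$ is crossed first, the points just beyond it have sign vector $c\oplus j$. ∎

For $c\ne c^*$, define the local search function by $f(c)=c\oplus j$, where $j$ is the smallest descent of $c$. Each application of $f$ removes a minus sign, so the edges $(c,f(c))$ form a spanning tree $T$ of $C$ with root $c^*$.

If $c_j=+$ and $c\oplus j\in C$, then $j$ is a descent of $c\oplus j$. This neighbor is a child of $c$ exactly when it has no smaller descent. We decide that as follows.

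```
function Smallest(s, j);          (* j is a descent of the cell s *)
  for i := j−1 downto 1 do
    if s_i = − and s⊕i ∈ C then return false;
  return true.
```

**Lemma 3.3** *Let $s$ be a cell. The calls* Smallest$(s,j)$*, one for each descent $j$ of $s$, together examine each index at most once.*

**Proof.** Let $j_1<\dots<j_k$ be the descents of $s$, and put $j_0=0$. The call for $j_r$ examines only indices $i$ with $j_{r-1}\le i<j_r$. These intervals are disjoint. ∎

The algorithm is the usual stackless traversal of $T$.

```
procedure ListCells;
  c := c*;  j := 0;  output c;
  while j < n or c ≠ c* do
    if j < n then
      j := j+1;
      if c_j = + and c⊕j ∈ C then                   (* 1 *)
        if Smallest(c⊕j, j) then                    (* 2 *)
          c := c⊕j;  j := 0;  output c
        endif
      endif
    else
      j := the smallest descent of c;  c := c⊕j     (* 3 *)
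    endif
  endwhile.
```

**Proof of Theorem 3.1.** The counter $j$ is the last index tried at $c$. Lines 1 and 2 try the next index, and they move to $c\oplus j$ exactly when it is a child of $c$. Once all indices have been tried, line 3 returns to $f(c)$. It also resets $j$ to the index through which $c$ was entered, so the work at $f(c)$ resumes where it stopped. The procedure is thus a depth-first traversal of $T$. It outputs each cell once, tries each pair $(c,j)$ once, and executes line 3 once for each cell other than $c^*$.

Every test asks whether $s\oplus i\in C$ for some cell $s$ and index $i$. Charge it to the pair $(s,i)$.

- If $s_i=+$, the pair is charged once, in line 1.
- If $s_i=-$, the pair is charged at most once in line 3, where we simply try the indices in increasing order. It is also charged at most once in line 2. Indeed, Smallest$(s,j)$ is called once for each descent $j$ of $s$, namely when $(s\oplus j,j)$ is tried, so Lemma 3.3 applies.

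Hence there are at most $2n|C|$ tests. By the same count, $O(n|C|)$ indices are tried or examined in all, each with $O(n)$ work besides its test. The total time is therefore $O(n\,LP(n,d)\,|C|)$. We store only $V$, the record of the normalization, and a constant number of sign vectors and counters, which takes space $O(nd)$. ∎

An arrangement of $n\ge 1$ hyperplanes through the origin of $\mathbb{R}^d$ has at most $2\sum_{i=0}^{d-1}\binom{n-1}{i}$ cells [3, 11]. With Proposition 2.1, this gives the application made in [7].

**Corollary 3.4** *For fixed $d$ and given $V$, problem (1.1) can be solved in time $O(n^d\,LP(n,d))$ and space $O(n)$, under the conventions of Section 2.*

## 4 Concluding Remarks

The direction of the scan accounts for the whole factor $d$ between the bounds of [2] and [7]. To see this, let $d\ge2$ and $n\ge 2d$, and put $m=n-d+2$. Take the columns $(1,i,0,\dots,0)^T$ for $i=1,\dots,m$, followed by the unit vectors $e_3,\dots,e_d$. A sign vector is a cell exactly when its first $m$ entries change sign at most once, so $|C|=2m\cdot2^{d-2}$.

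Consider a cell that starts with $k$ minus signs, where $1\le k<m$, and has $r$ minus signs among its last $d-2$ entries. It has $r+1$ descents, the smallest being $k$. An upward scan would repeat the tests of $1,\dots,k-1$ for each of them. Summing over these cells gives at least $\binom{m-1}{2}\,2^{d-2}\,d/2$ tests, which is $\Omega(nd\,|C|)$.

The function Smallest remembers nothing between calls, so subtrees of $T$ can still be searched independently, as in the parallel code of [7]. The bound concerns total time, as does the theorem of [7]. We do not claim that $O(n)$ tests suffice between any two consecutive outputs, and we have not compared the algorithms experimentally.

Finally, after the normalization, geometry entered the count only through Lemma 3.2. Suppose a family of subsets of $\{1,\dots,n\}$ is *accessible*: it contains the empty set, and every nonempty member stays in the family after some element is deleted. Reading each member as a set of minus signs, the same procedure and proof list the family with at most $2n$ membership queries per member on average.
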